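# Quasi-Bayes meets the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margins of the Quasi-Bayesian Vine (Huk et al., 2024) come from a copula recursion that approaches its limit at rate $n^{-1/2}$ when it is fed its own predictions. We study this recursion on i.i.d. data, with a fixed correlation, weights of order $1/n$, and a sampling distribution at finite Kullback–Leibler divergence from the initial guess. Its Kolmogorov error is almost surely $O((\log\log n)^{-1/2})$. The iterated logarithm is unavoidable: if the density has an interior jump or zero, the error almost surely exceeds $(\log\log n)^{-1-\varepsilon}$ infinitely often. For these densities, the exponent $1/2$ is exact, in the lim sup sense, for normal scores on a slowly growing window. The lower bounds follow from an inverse theorem, which deduces smoothness of the sampling distribution from a convergence rate. We also construct a smooth positive density for which, from an analytic initial guess, the error exceeds every negative power of $\log n$ at all large $n$.

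## 1 Introduction

Quasi-Bayesian methods replace posterior computation by a recursion on predictive distributions. A leading example is the recursive Bayesian predictive (R-BP) of Hahn et al. (2018). It drives the copula martingale posteriors of Fong et al. (2023) and supplies the margins of the Quasi-Bayesian Vine (QB-Vine) of Huk et al. (2024). These methods depend on how quickly the recursion learns the distribution of the data. Martin (2018) raised the question of its convergence rate.

Huk et al. (2024, Lemma 3.2) give the rate $n^{-1/2}$ for the distance between the R-BP and its limit. They compare it favourably with kernel estimation and use it to derive a dimension-free rate for the vine. The inequality behind that lemma concerns predictive resampling, where each observation is drawn from the current predictive. We ask what rate is possible when the observations are i.i.d.

With fixed correlation, weights of order $1/n$ and finite initial divergence, our **main contributions** are these:

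- An almost sure upper bound of order $(\log\log n)^{-1/2}$, for every correlation in $(0,1)$.
- An inverse theorem showing that faster convergence forces smoothness. For densities with an interior jump or zero, it places the best almost sure exponent of $\log\log n$ in $[1/2,1]$ for the Kolmogorov distance, and at exactly $1/2$ for normal scores on a slowly growing window.
- A smooth positive density on which, from an analytic initial guess, the error is at least $(\log n)^{-o(1)}$ at all large $n$. In probability, this persists under tuning over a fixed finite grid and averaging over a fixed number of permutations.

Section 2 describes the setting and Section 3 states the results. Section 4 reviews related work, Section 5 gives examples, and Section 6 discusses what remains open. Proofs are in the appendix.

## 2 Quasi-Bayesian prediction from i.i.d. data

**Notation.** The observations $X_1,X_2,\dots$ are i.i.d. with distribution function $P^*$ and density $p^*$, and $\mathcal F_n=\sigma(X_1,\dots,X_n)$. The standard normal distribution function and density are $\Phi$ and $\phi$. We abbreviate
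$$\ell_n=\log\log n .$$

**The recursion.** Let $Z_n=\Phi^{-1}\circ P^{(n)}$ and $Z_*=\Phi^{-1}\circ P^*$ be the fitted and true normal scores. With $W_{n+1}=Z_n(X_{n+1})$, the R-BP is
$$P^{(n+1)}(x)=(1-\alpha_{n+1})P^{(n)}(x)+\alpha_{n+1}H(Z_n(x),W_{n+1}),\qquad H(z,w)=\Phi\Big(\frac{z-\rho w}{\sqrt{1-\rho^2}}\Big).\tag{1}$$
Each step multiplies the density by $1+\alpha_{n+1}\{\kappa(Z_n(x),W_{n+1})-1\}$, where $\kappa(z,w)=\partial_zH(z,w)/\phi(z)$ is the Gaussian copula density in normal scores.

**Assumptions.** The following hold throughout.

- **H1:** $\rho\in(0,1)$ is fixed. The weights $\alpha_n\in(0,1)$ are deterministic, with $0<\inf n\alpha_n\le\sup n\alpha_n<\infty$.
- **H2:** $P^{(0)}$ has a continuous positive density on $\mathbb R$, and $\mathrm{KL}(P^*\|P^{(0)})<\infty$.

The usual weights $\alpha_n=(2-1/n)/(n+1)$ satisfy H1.

**Measures of error.** We consider
$$\Delta_n=\sup_x|P^{(n)}(x)-P^*(x)|,\qquad \Gamma_n(r)=\sup\big\{|Z_n(x)-Z_*(x)|:\ |Z_*(x)|\le r\sqrt{\ell_n}\big\}.$$
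The second is relevant to the QB-Vine because its kernel pair copulas are fitted to normal scores.

## 3 Convergence rates of Quasi-Bayesian margins

**Two energies.** To first order, (1) moves a score $z$ by $\alpha_{n+1}g(z,W_{n+1})$. The function $g$ and the mean velocity are
$$g(z,w)=\frac{H(z,w)-\Phi(z)}{\phi(z)},\qquad v_n(z)=\int g(z,Z_n(x))\,dP^*(x).$$
These are unbounded, so we trim the tails. Put $a=\rho/(1+\rho)$, $\delta=a/20$, $\tau=\min(P^*,1-P^*)$ and $A_n=\{x:\tau(x)\ge n^{-\delta}\}$. With $h_k$ the orthonormal Hermite polynomials, define
$$K_n=\mathrm{KL}(P^*\|P^{(n)}),\qquad Q_n=\sum_{k\ge1}\frac{\rho^k}{k}\Big(\int_{A_n}h_k(Z_n)\,dP^*\Big)^2,\qquad \beta_n^2=\int_{A_n}v_n(Z_n)^2\,dP^*.$$
Up to small errors, the expected decrease of $K_n$ controls $Q_n$, and that of $Q_n$ controls $\beta_n^2$. This gives the following estimate.

**Lemma 3.1 (Energy bounds).** *Almost surely,*
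$$\sup_n\,(K_n+Q_n\log n)<\infty,\qquad \sum_{i\le n}\alpha_{i+1}\beta_i=O(\sqrt{\ell_n}).$$

*Proof.* See Appendix B.1.

The first bound yields convergence. The second says that the recursion travels a very short distance, and is the source of the lower bounds.

**Theorem 3.2 (Upper bound).** *Under H1–H2, almost surely,*
$$\limsup_n\sqrt{\ell_n}\,\Delta_n\le4\sqrt{(1-\rho)/\rho}.$$
*There is also $r_\rho>0$, depending only on $\rho$, such that $\Gamma_n(r_\rho)=O(\ell_n^{-1/2})$ almost surely.*

*Proof.* See Appendix B.2.

**What a faster rate would require.** Let $G=P^*\circ(P^{(0)})^{-1}$. Its derivative is the likelihood ratio $p^*/p^{(0)}$ on the quantile scale. We write $C^s$ for the usual Hölder class.

**Theorem 3.3 (Inverse theorem).** *Assume H1–H2, and let $s>1$ and $r>0$. Suppose that with positive probability*
$$\Delta_n=O(\ell_n^{-s})\qquad\text{or}\qquad\Gamma_n(r)=O(\ell_n^{-s/2}).$$
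*Then, on $\{0<G<1\}$, the function $G$ is locally $C^{s'}$ for every $s'<s$, and $G'>0$.*

*Proof.* See Appendix B.3.

Call $P^*$ *irregular* if it has no density that is continuous and strictly positive on $\{0<P^*<1\}$.

**Corollary 3.4 (Exponents).** *Under H1–H2, if $P^*$ is irregular and $0<r\le r_\rho$, then almost surely*
$$-1\le\limsup_n\frac{\log\Delta_n}{\log\ell_n}\le-\frac12,\qquad \limsup_n\frac{\log\Gamma_n(r)}{\log\ell_n}=-\frac12 .$$

*Proof.* The upper bounds are Theorem 3.2. If a lower bound failed with positive probability, Theorem 3.3 would apply with some $s>1$. Then $P^*=G\circ P^{(0)}$ would have a continuous positive derivative on $\{0<P^*<1\}$. ∎

**Tuning and permutations.** The preceding lower bounds hold infinitely often, for a single recursion. The next bound is weaker in size, but holds at every large $n$ and allows several recursions to be combined.

**Theorem 3.5 (A smooth example).** *There is a distribution $P^*$ with a positive $C^\infty$ density, equal to $\phi$ outside $[0,1]$, such that the following hold for every $\varepsilon>0$.*

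*(a) Every recursion satisfying H1–H2, with $P^{(0)}$ real-analytic near $[0,1]$, almost surely has $\Delta_n\ge(\log n)^{-\varepsilon}$ for all large $n$.*

*(b) Fix finitely many such recursions, and run each on an ordering of $X_1,\dots,X_n$ chosen independently of the data. If $\hat P^{(n)}$ is any convex combination of their outputs, with data-dependent coefficients, then*
$$\Pr\Big\{\sup_x|\hat P^{(n)}(x)-P^*(x)|\ge(\log n)^{-\varepsilon}\Big\}\to1 .$$

*Proof.* See Appendix B.4.

## 4 Related Work

Hahn et al. (2018) state Kullback–Leibler consistency under a tail condition, for weights $b/(n+1)$ with $b<(2\rho+2)/(7\rho+1)$. Fong et al. (2023, Section 6.3) treat density consistency for $b<2/5$. These results concern stronger distances than ours, but they give no rate and exclude the usual weights. We follow them in treating $K_n$ as an almost supermartingale. Frazier and Wang (2026) show that the concentration and calibration of a martingale posterior depend on how well its predictive recovers the data distribution.

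The closest analytic work concerns gradient flows of kernel discrepancies. Lin and Rigollet (2026) show that entropy is a second Lyapunov function for spectrally nonnegative $C^2$ kernels on closed manifolds, and deduce energy decay $o(1/t)$. Lemma 3.1 uses the same pairing of energies, for a random discrete recursion with an unbounded kernel. Their sharpness results concern the linearised flow, or small perturbations for inverse fractional Laplacian kernels.

Chizat et al. (2026) obtain local polynomial rates for Stein flows with Riesz kernels. They note that Stein and discrepancy flows coincide for uniform targets, and remark that Gaussian-like kernels dissipate high frequencies very slowly. Stéphanovitch and Aamari (2026) obtain lower bounds for drifting flows from high-frequency periodic targets. Theorem 3.3 applies to each fixed target, with no linearisation, symmetry or small initial error. This matters because the first steps of (1) are random perturbations of order one.

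The dyadic scheme in Theorem 3.3 follows Bernstein's inverse theorems in approximation theory. Inequality (11) is a tame composition estimate of the kind used in Nash–Moser theory (Hörmander, 1976). The counting in Theorem 3.5 is the metric entropy method of Kolmogorov and Tikhomirov (1959).

## 5 Examples

Take the standard Cauchy initial guess, the default of Huk et al. (2024). Each example below satisfies H2.

**A bimodal density and a histogram.** The real-analytic density $x^2\phi(x)$ is irregular, because it vanishes at the origin. So is a histogram with two adjacent bins of unequal positive heights. Consider the last $n$ at which $\Delta_n\ge\varepsilon$. For either density, almost surely, it is at most $\exp\exp(C\varepsilon^{-2})$ for small $\varepsilon$. It is at least $\exp\exp(\varepsilon^{-1+o(1)})$ along a sequence $\varepsilon\to0$.

**The Laplace density.** Here $G$ is not $C^2$. By Theorem 3.3, $\Delta_n>\ell_n^{-2-\varepsilon}$ infinitely often, almost surely.

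**A correctly specified vine.** Let the coordinates be independent, with first margin as in Theorem 3.5. The true copula is then a simplified vine for every tree structure. Join the fitted margins by any copula, including the true one. The Kolmogorov and total variation errors of the joint distribution are at least the Kolmogorov error of its first margin. They therefore exceed $(\log n)^{-\varepsilon}$ with probability tending to one. In particular, the $n^{-1/2}$ marginal condition A1 in the proof of Huk et al. (2024, Theorem 3.3) can fail under i.i.d. sampling.

## 6 Discussion

With fixed correlation and weights of order $1/n$, the best almost sure rate valid for all distributions of finite initial divergence is on the scale of a power of $\log\log n$. These are asymptotic statements, and they are compatible with good performance in small samples. The constant in Theorem 3.2 is small when $\rho$ is near one.

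Several questions remain. We have not determined the exact Kolmogorov exponent within $[1/2,1]$. The iterated-logarithm lower bounds hold along subsequences that may be random, so they are not lower bounds in probability. We give no lower bound for a positive analytic likelihood ratio. Correlations tending to one with $n$ are outside our results, and are a natural route to faster rates.

## A Standard tools

**Hermite expansions.** Mehler's formula gives $\kappa(z,w)=\sum_{k\ge0}\rho^kh_k(z)h_k(w)$ and $\kappa(z,z)=e^{az^2}/\sqrt{1-\rho^2}$. Cramér's inequality gives $|h_k(z)|\le Ce^{z^2/4}$ uniformly in $k$. Define the square-summable sequence
$$\Psi(z)=\big(\rho^{k/2}h_k(z)/\sqrt k\big)_{k\ge1}.$$
Since $h_k'=\sqrt k\,h_{k-1}$ and $(h_{k-1}\phi)'=-\sqrt k\,h_k\phi$,
$$g(z,w)=-\langle\Psi'(z),\Psi(w)\rangle,\qquad \|\Psi(z)\|+\|\Psi'(z)\|\le Ce^{az^2/2},\qquad\|\Psi''(z)\|\le Ce^{z^2/4}.\tag{2}$$

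**Almost supermartingales** (Robbins and Siegmund, 1971). Let $V_n,D_n,e_n$ be nonnegative and adapted, with $E[V_{n+1}\mid\mathcal F_n]\le V_n-D_n+e_n$ and $\sum e_n<\infty$ almost surely. Then almost surely $V_n$ has a finite limit and $\sum D_n<\infty$.

**Esseen's inequality** (Feller, 1971, XVI.3). If a distribution function $F$ has characteristic function $f$, then for real $u$ and $T>0$,
$$\sup_z|F(z)-\Phi(z-u)|\le\frac1\pi\int_{-T}^T\frac{|f(\omega)-e^{iu\omega-\omega^2/2}|}{|\omega|}\,d\omega+\frac{3.05}{T}.\tag{3}$$

**Data processing.** For any event $E$,
$$\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2.\tag{4}$$

**Interpolation** (Hörmander, 1976, Appendix). On a compact interval, let $\|f\|_q=\max_{j\le q}\sup|f^{(j)}|$ for integer $q$, and let $\|f\|_u$ be the Hölder norm for non-integer $u$. Then
$$\|f\|_u\le C\|f\|_0^{1-u/q}\|f\|_q^{u/q},\qquad0\le u\le q,\tag{5}$$
where $C$ depends only on $u$, $q$ and a lower bound for the length of the interval.

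## B Proofs

The constants $c,C>0$ do not depend on $n$ and may change between lines. They are deterministic in the conditional estimates of B.1. Elsewhere they may depend on the sample path. Estimates are for sufficiently large $n$.

### B.1 Lemma 3.1

**Part 1: Tails.** We show that, for a deterministic $C$, the $\mathcal F_n$-measurable event
$$E_n=\big\{e^{3aZ_n(x)^2/4}\le C/\tau(x)\text{ whenever }\tau(x)\ge n^{-1/3}\big\}$$
almost surely holds for all large $n$.

Let $m=\lfloor n/2\rfloor$, and take $x$ with $p=P^*(x)\ge n^{-1/3}$. Call $i\in(m,n]$ a *hit* if $X_i\le x$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, almost surely for large $n$ every such $x$ has at least $np/4$ hits.

Put $\theta=3a/2$, so that $1-\theta>1-2a$. For $w\le z$,
$$H(z,w)\ge H(z,z)=\Phi(z\sqrt{1-2a})\ge c\,\Phi(z)^{1-\theta}.$$
The products $\Pi_i=\prod_{m<j\le i}(1-\alpha_j)$ lie in $[c,1]$ for $m\le i\le n$. By (1), $U_i=P^{(i)}(x)/\Pi_i$ is nondecreasing, and at a hit $U_i\ge U_{i-1}+(c_1/n)U_{i-1}^{1-\theta}$ for a constant $c_1>0$. Hence $Y_i=(n/c_1)^{1/\theta}U_i$ satisfies
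$$Y_i\ge Y_{i-1}+Y_{i-1}^{1-\theta}\quad\text{at each hit.}$$

By (1) and (4), $Y_m\ge cn^{-C}P^{(0)}(x)\ge\exp(-Cn^{1/3})$. While $Y<1/2$, a hit reduces $\log(1/Y)$ to at most $1-\theta$ times its value. So $Y\ge1/2$ after $C\log n$ hits. Each later hit raises $Y^\theta$ by at least $Y^\theta\{(1+Y^{-\theta})^\theta-1\}\ge c$. Thus $Y_n^\theta\ge cnp$, which gives $P^{(n)}(x)^\theta\ge cP^*(x)$.

The same argument applies to the upper tail. Since $\Phi(-|z|)\le e^{-z^2/2}$, the claim follows.

We take $E_n$ to be empty for small $n$, and redefine $Q_n=\beta_n=0$ off $E_n$. Almost surely this changes finitely many terms. On $E_n$, by (2) and the choice of $\delta$,
$$\|\Psi(Z_n)\|+\|\Psi'(Z_n)\|\le C\tau^{-2/3}\ \text{ on }\{\tau\ge n^{-1/3}\},\qquad e^{Z_n^2}\le Cn^{1/15}\ \text{ on }A_{n+1}.\tag{6}$$
Under $P^*$, the variable $\tau$ is uniform on $(0,1/2)$. In particular $Q_n\le C$. Write $\alpha=\alpha_{n+1}$ and
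$$e_n=Cn^{-1-\delta/3}+C\,1_{E_n^c}.$$

**Part 2: Decrease of $K_n$.** Always $0\le K_{n+1}\le K_n-\log(1-\alpha)$. Moreover,
$$K_{n+1}-K_n=-\int\log\big[1+\alpha\{\kappa(Z_n(x),W_{n+1})-1\}\big]\,dP^*(x).$$
The right side can only increase if we replace $\kappa$ by zero unless both $x$ and $X_{n+1}$ lie in $A_n$. On $E_n$ the truncated kernel is at most $Cn^{1/30}$. Mehler's formula gives
$$\iint_{A_n\times A_n}\kappa(Z_n(x),Z_n(x'))\,dP^*(x)\,dP^*(x')\ge(1-2n^{-\delta})^2+Q_n .$$
Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we obtain
$$E[K_{n+1}\mid\mathcal F_n]\le K_n-\alpha Q_n+e_n.\tag{7}$$

**Part 3: Decrease of $Q_n$.** Work on $E_n$ and set $y_n=\int_{A_n}\Psi(Z_n)\,dP^*$, so that $Q_n=\|y_n\|^2$. By (6) and Taylor's formula for $\Phi^{-1}$, uniformly on $A_{n+1}$,
$$Z_{n+1}=Z_n+\alpha g(Z_n,W_{n+1})+O(n^{-19/10}),\qquad |g(Z_n,\cdot)|\le1/\phi(Z_n)\le Cn^{1/30}.$$
The set $A_{n+1}\setminus A_n$ contributes $O(n^{-1-\delta/3})$ to $y_{n+1}$. Expanding $\Psi$ with (2) therefore gives
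$$y_{n+1}=y_n+\alpha\int_{A_n}\Psi'(Z_n)\,g(Z_n,W_{n+1})\,dP^*+O(n^{-1-\delta/3}).$$
The middle term has norm $O(n^{-29/30})$. Let $\tilde v_n(z)=-\langle\Psi'(z),y_n\rangle=\int_{A_n}g(z,Z_n)\,dP^*$. Squaring and taking expectations,
$$E[Q_{n+1}\mid\mathcal F_n]\le Q_n-2\alpha\int_{A_n}(\tilde v_nv_n)(Z_n)\,dP^*+Cn^{-1-\delta/3}.$$

Split the complement of $A_n$ at $\tau=n^{-1/3}$. By (2) and (6), for $x\in A_n$,
$$|(v_n-\tilde v_n)(Z_n(x))|\le C\tau(x)^{-2/3}n^{-\delta/3}+Cn^{-1/3+1/30}\le C\tau(x)^{-2/3}n^{-\delta/3}.$$
The square of this bound has integral $O(n^{-\delta/3})$ over $A_n$. Since $-2\tilde vv\le-v^2+(v-\tilde v)^2$,
$$E[Q_{n+1}\mid\mathcal F_n]\le Q_n-\alpha\beta_n^2+e_n.\tag{8}$$
This also holds off $E_n$, because $Q_{n+1}\le C$.

**Part 4: Combination.** Let $t_n=\sum_{i\le n}\alpha_i\asymp\log n$ and $V_n=K_n+t_nQ_n$. By (7) and (8),
$$E[V_{n+1}\mid\mathcal F_n]\le V_n-\alpha_{n+1}t_{n+1}\beta_n^2+(1+t_{n+1})e_n .$$
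The last terms are almost surely summable. So $V_n$ is bounded and $\sum\alpha_{n+1}t_{n+1}\beta_n^2<\infty$. Cauchy–Schwarz and $\sum_{i\le n}\alpha_i/t_i=O(\ell_n)$ finish the proof. ∎

### B.2 Theorem 3.2

Let $F_n$ be the distribution function of $Z_n(X)$ for a fresh $X\sim P^*$. Then $F_n\circ Z_n=P^*$, so $\Delta_n=\sup|F_n-\Phi|$. Let $\nu$ be the image under $Z_n$ of the restriction of $P^*$ to $A_n$, and put
$$L(\zeta)=\int e^{\zeta z-\zeta^2/2}\,d\nu(z)=\sum_{k\ge0}\frac{\zeta^k}{\sqrt{k!}}\int h_k\,d\nu,\qquad\zeta\in\mathbb C.$$
Here $L(0)=1-2n^{-\delta}$. Cauchy–Schwarz and Lemma 3.1 give
$$|L(\zeta)-L(0)|\le\sqrt{Q_n/\rho}\;|\zeta|e^{|\zeta|^2/(2\rho)}\le C(\log n)^{-1/2}|\zeta|e^{|\zeta|^2/(2\rho)}.\tag{9}$$

**Part 1: Kolmogorov distance.** The probability measure $\nu/L(0)$ has characteristic function $e^{-\omega^2/2}L(i\omega)/L(0)$. Apply (3) with $T^2=0.9\,\rho\ell_n/(1-\rho)$. By (9), the integral is $O(T(\log n)^{-0.05})=o(1/T)$. Thus $\Delta_n\le(3.05+o(1))/T$, which proves the first claim.

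**Part 2: Normal scores.** Now take $T=\sqrt{\rho\ell_n}/4$. By (9), $|L-1|\le(\log n)^{-1/5}$ on $|\zeta|\le3T$. Cauchy's estimate gives the same bound for $|L'|$ on $|\zeta|\le2T$.

For $0\le u\le T$, the probability measure $d\nu_u=e^{uz-u^2/2}d\nu/L(u)$ has characteristic function $e^{iu\omega-\omega^2/2}L(u+i\omega)/L(u)$. By (3), it is within $4/T$ of $N(u,1)$ in Kolmogorov distance. Also
$$\nu([u,\infty))=L(u)\,e^{-u^2/2}\int e^{-u(z-u)}1_{\{z\ge u\}}\,d\nu_u(z).$$
The integrand has total variation at most 2. The same identity holds for the standard normal law, with $L=1$. Treating negative $u$ symmetrically, we get
$$|F_n(u)-\Phi(u)|\le10e^{-u^2/2}/T\le26\,\phi(u)/T,\qquad|u|\le T.$$
Let $h=60/T$. For $|u|\le T/120$, we have $|\Phi(u\pm h)-\Phi(u)|\ge h\phi(u)/2$, and so $\Phi(u-h)<F_n(u)<\Phi(u+h)$.

Apply this at $u=Z_*(x)\pm h$, and use $F_n(Z_n(x))=\Phi(Z_*(x))$. It follows that $|Z_n(x)-Z_*(x)|\le h$ whenever $|Z_*(x)|\le T/120-h$. We may take $r_\rho=\sqrt\rho/500$. ∎

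### B.3 Theorem 3.3

**Notation.** Let $S_{m,n}=Z_n\circ Z_m^{-1}$. This is a real-analytic map of $\mathbb R$ with positive derivative. We call $B_j=S_{j^2,(j+1)^2}$ the $j$th *block*. For a map $S$ on a compact interval, write $|S|_q=\|S-\mathrm{id}\|_q$.

**Proof strategy.** Parts 1 and 2 turn Lemma 3.1 into a bound on the total size of the blocks. Gronwall's inequality would bound their composition exponentially in that size, which is too weak. Part 3 shows that the bound is only quadratic if all partial compositions stay near the identity. The assumed rate guarantees this, and Part 4 concludes by interpolation.

**Part 1: Averaging the noise.**

**Lemma B.1.** *Let $D$ be a closed complex disc centred at zero. For large $j$ and $j^2\le n\le(j+1)^2$, the map $S_{j^2,n}$ extends holomorphically to $D$ and is within $C/j$ of the identity there. Moreover,*
$$B_j=\mathrm{id}+\sum_{j^2\le i<(j+1)^2}\alpha_{i+1}v_i+\xi_j,\qquad\sum_j\sup_D|\xi_j|<\infty\quad\text{almost surely.}$$

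*Proof.* Since $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$, the functions $g(\cdot,w)$ are entire, with $|g(z,w)|\le Ce^{C|z|^2}$ uniformly in real $w$. The displacement $u=S_{i,i+1}(z)-z$ solves
$$\{\Phi(z+u)-\Phi(z)\}/\phi(z)=\alpha_{i+1}g(z,W_{i+1}).$$
By the holomorphic implicit function theorem, $u=\alpha_{i+1}g(z,W_{i+1})+O(i^{-2})$ uniformly on any fixed disc.

A block has $2j+1$ steps of size $O(j^{-2})$, and $g$ is uniformly Lipschitz in $z$ on discs. This proves the first claim, and gives $B_j=\mathrm{id}+\sum_i\alpha_{i+1}g(\cdot,W_{i+1})+O(j^{-2})$ on $D$.

The terms $\alpha_{i+1}\{g(\cdot,W_{i+1})-v_i\}$ are martingale differences in $L^2$ of a circle surrounding $D$. Their sum over a block has expected squared norm $O(j^{-3})$. Cauchy's formula gives $E\sup_D|\xi_j|=O(j^{-3/2})$, which is summable. ∎

**Part 2: A uniform bound on the velocity.** Fix a sample path on which one of the assumed rates holds, together with all the almost sure statements above. Fix a compact interval $I$ with $0<P^*(\min I)<P^*(\max I)<1$. The intervals $J_n=Z_n(I)$ converge to the nondegenerate interval $Z_*(I)$, so they all lie in some $[-R,R]$. Set
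$$(\lambda_n,N_n)=(1,\ \ell_n)\ \text{ under the rate for }\Delta_n,\qquad(\lambda_n,N_n)=\big(r\sqrt{\ell_n}/2,\ \sqrt{\ell_n}\big)\ \text{ under the rate for }\Gamma_n.$$
In both cases $\lambda_nN_n\asymp\ell_n$, $\lambda_n\le C\sqrt{\ell_n}\le CN_n$, and
$$|Z_n(x)-Z_*(x)|\le CN_n^{-s}\quad\text{whenever }|Z_*(x)|\le R+\lambda_n+1.\tag{10}$$

**Lemma B.2.** *For complex $z$ within $1/N_n$ of $[-R,R]$,*
$$|v_n(z)|\le C\{\sqrt{N_n}\,\beta_n+(\log n)^{-2}\}.$$

*Proof.* Drop the index $n$. The entire function $b=\phi v$ satisfies $|b|\le1$ on $\mathbb R$ and $|b(x+iy)|\le Ce^{Cy^2}$. For $z_0\in[-R,R]$, put
$$f(z)=b(z)\,e^{-2\ell(z-z_0)^2/\lambda^2},\qquad m=\max\Big(\sup_{\mathbb R}|f|,\ e^{-2\ell}\Big).$$
On $|\mathrm{Im}\,z|\le\lambda$ we have $|f|\le me^{C\ell}$. The three-lines theorem gives $|f|\le Cm$ on $|\mathrm{Im}\,z|\le1/N$. Hence $|f'|\le CNm$ on $\mathbb R$.

Suppose that $m>e^{-2\ell}$. Then $|f|$ attains its real maximum within $\lambda$ of $z_0$. So $|b|\ge m/2$ on an interval $J$ of length $c/N$ around that point, and $\phi$ varies by a bounded factor on $J$.

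If $Z_*(x)$ lies in the middle half of $J$, then $x\in A_n$. Also $Z_n(x)\in J$, by (10) and $s>1$. Since $Z_*(X)$ is standard normal,
$$\beta^2\ge\frac{m^2}{4\max_J\phi^2}\cdot\frac{c\min_J\phi}{N}\ge\frac{cm^2}{N}.$$
Thus $m\le C\sqrt N\beta+(\log n)^{-2}$ in either case. On $|z-z_0|\le1/N$, both $1/\phi(z)$ and $e^{2\ell(z-z_0)^2/\lambda^2}$ are bounded, so $|v(z)|\le Cm$. ∎

**Part 3: Composing maps that stay near the identity.** Let $q\ge2$ be an integer. Consider composable $C^q$ maps $S,T$ on intervals whose lengths are bounded below. If $d=\max(|S|_1,|T|_1)\le1$, then
$$|S\circ T|_q\le(1+Cd)\,(|S|_q+|T|_q).\tag{11}$$

To prove this, write $S=\mathrm{id}+f$ and $T=\mathrm{id}+h$, so that $S\circ T-\mathrm{id}=h+f\circ T$. Put $A=|S|_q+|T|_q\ge d$. For $j\le q$, the leading term of $(f\circ T)^{(j)}$ is at most $(1+d)^j|S|_q$. By the chain rule, each other term is a bounded multiple of
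$$(f^{(k_0)}\circ T)\,h^{(k_1)}\cdots h^{(k_p)},\qquad p\ge1,\quad k_i\ge1,\quad\sum_{i=0}^p(k_i-1)=j-1.$$
Apply (5) to $f'$ and $h'$. The product is at most $Cd^{p+1}(A/d)^{(j-1)/(q-1)}\le CdA$, which proves (11).

**Lemma B.3.** *For each integer $q\ge2$ there are $c_q>0$ and $K\ge1$ with the following property. Let $S_1,\dots,S_k$ be successively composable $C^q$ maps between compact intervals of length at least one, and let $\sum_i|S_i|_q\le w$. Suppose that every composition $S$ of consecutive maps has $|S|_0\le\epsilon$, where $\epsilon^{q-1}(1+w)^2\le c_q$. Then*
$$|S_k\circ\dots\circ S_1|_q\le w(1+Kw).$$

*Proof.* Define the weight $u$ of a consecutive composition $S$ as the sum of $|S_i|_q$ over its factors. We prove $|S|_q\le u(1+Ku)$ by induction on the number of factors. One factor is immediate.

Otherwise, split at a median of the weights, so that $S=T_+\circ S_i\circ T_-$ with $T_\pm$ of weight at most $u/2$. Either may be the identity. By induction, the $|\cdot|_q$ norms of the three pieces sum to at most
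$$A=u(1+Ku/2)\le K(1+w)^2.$$
By (5), each piece has $|\cdot|_1$ norm at most $d=\min\{A,\ C(Kc_q)^{1/q}\}$.

If $d\le1/3$, then $|S_i\circ T_-|_1\le3d\le1$. Two applications of (11) give $|S|_q\le(1+C_2d)A$, where $C_2\ge1$ depends only on $q$. Take $K=5C_2$, and then take $c_q$ small enough that $C_2d\le1/3$.

If $Ku>1$, then $\frac43(1+Ku/2)\le1+Ku$. If $Ku\le1$, then $C_2d\le3C_2u/2\le Ku/3$, and $(1+Ku/3)(1+Ku/2)\le1+Ku$. This closes the induction. ∎

**Part 4: Smoothness of the limit.** Let $n_k$ be the least perfect square with $N_{n_k}\ge2^k$, and let $T_k=S_{n_k,n_{k+1}}$ on $J_{n_k}$. Put $N=2^k$, so that $N_n\asymp N$ for $n_k\le n\le n_{k+1}$.

Rescale each block of $T_k$ to $z\mapsto NB_j(z/N)$ on the interval $NJ_{j^2}$. By Cauchy's estimates, Lemmas B.1 and B.2, and Lemma 3.1, the $|\cdot|_q$ norms of the rescaled blocks sum to at most
$$CN\Big[\sum_{n_k\le i<n_{k+1}}\alpha_{i+1}\big\{\sqrt N\beta_i+(\log i)^{-2}\big\}+1\Big]\le CN^{5/2}.$$
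For each fixed $q$, this is at most $w=N^3$ when $k$ is large.

By (10), every consecutive composition of rescaled blocks is within $\epsilon=CN^{1-s}$ of the identity. If $(s-1)(q-1)>6$, Lemma B.3 applies for large $k$. It bounds the $|\cdot|_q$ norm of the rescaled $T_k$ by $CN^6$.

Fix an integer $p\ge s+1$ and $0<\eta<s-1$, and choose $q$ large. Applying (5) and undoing the rescaling gives
$$|T_k|_j\le CN^{\,j-s+(s+5)j/q}\le C2^{k(j-s+\eta)},\qquad0\le j\le p.\tag{12}$$
In particular, $\sum_k|T_k|_1<\infty$.

Let $U_k=S_{n_{k_0},n_k}$ on $J_{n_{k_0}}$. Since $1+|S\circ T|_1\le(1+|S|_1)(1+|T|_1)$, a large $k_0$ makes $|U_k|_1$ and $|T_k|_1$ uniformly small for $k\ge k_0$. Choose it so that they are at most $1/2$, and so that the factor $1+Cd$ in (11), at order $p$, is at most $3/2$. Then
$$|U_{k+1}|_p\le\tfrac32\big(|U_k|_p+|T_k|_p\big).$$
Since $p-s\ge1$, (12) gives $|U_k|_p\le C2^{k(p-s+\eta)}$. By (10), $\|U_{k+1}-U_k\|_0\le C2^{-ks}$. Interpolating once more,
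$$\|U_{k+1}-U_k\|_{s'}\le C2^{k(s'-s+\eta)}.$$

For $1<s'<s-\eta$, the maps $U_k$ therefore converge in $C^{s'}$ to a map $U$ with $U'\ge1/2$. Since $Z_n\to Z_*$ on $I$,
$$G=\Phi\circ U\circ S_{0,n_{k_0}}\circ\Phi^{-1}\quad\text{on }P^{(0)}(I).$$
So $G$ is $C^{s'}$ with positive derivative there. As $I$ and $\eta$ were arbitrary, the theorem follows. ∎

### B.4 Theorem 3.5

**Proof strategy.** We show that the recursion lies close to a small deterministic family of functions. We then choose $P^*$ far from that family. Parts 1 and 2 hold for every $P^*$ satisfying H2.

**Part 1: A velocity bound with no assumed rate.** By Theorem 3.2, almost surely there is an integer $R\ge2$ such that $Z_n([0,1])\subset[-R+1,R-1]$ for all $n$, and $P^*(|Z_n|\le R)\ge7/8$ for large $n$. Let $D=\{z\in\mathbb C:|z|\le2R+2\}$ and
$$\mathcal E_n=\{z\in[-R,R]:|v_n(z)|\le2\beta_n\}.$$
Markov's inequality gives $P^*(Z_n\in\mathcal E_n)\ge1/2$. Under $P^{(n)}$, the score $Z_n$ is standard normal. Since $K_n$ is bounded, (4) shows that $\mathcal E_n$ has Lebesgue measure at least $c$.

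Let $k=\lceil5\ell_n/\log\ell_n\rceil$. Since $|v_n(z)|\le Ce^{C|z|^2}$, its Taylor polynomial $f$ of degree $k$ approximates it on $D$ within $(C/k)^{k/2}\le(\log n)^{-2}$. The set $\mathcal E_n$ contains $k+1$ points at mutual distance at least $c/k$. Lagrange interpolation at these points gives
$$\sup_D|f|\le\sup_{\mathcal E_n}|f|\sum_{j=0}^k\frac{(Ck)^k}{j!\,(k-j)!}\le C^k\sup_{\mathcal E_n}|f|.$$
Hence $\sup_D|v_n|\le C^k\{\beta_n+(\log n)^{-2}\}$. By Lemmas 3.1 and B.1, for a fixed large $j_0$,
$$\sum_{j_0\le j\le\sqrt n}\sup_D|B_j-\mathrm{id}|\le\exp(C\ell_n/\log\ell_n).\tag{13}$$

**Part 2: A finite description.** Let $M=M_n=\lceil\exp(\ell_n/\sqrt{\log\ell_n})\rceil$. For $j\ge j_0$, each complete or incomplete block moves points of $D$ by at most $1/2$. Group the blocks of $S_{j_0^2,n}$ into consecutive runs, closing a run once its maximal displacements sum to at least $1/2$. By (13), there are at most $M$ runs.

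Each run composes to a holomorphic map within distance one of the identity on $|z|\le2R+1$. On $[-R,R]$, this map is 2-Lipschitz and is within $2^{-M^2}$ of its Taylor polynomial of degree $M^2$. The initial map $Z_{j_0^2}$ is analytic near $[0,1]$, so it is within $Ce^{-cM^2}$ of a polynomial of degree $M^2$ there. All these polynomials have coefficients bounded by $C^{M^2}$.

Let $\mathcal P_M$ be the set of polynomials of degree at most $M^2$ with coefficients in $2^{-M^3}\mathbb Z\cap[-2^{M^3},2^{M^3}]$. Round each approximating polynomial into $\mathcal P_M$, and pad the list with identity maps. The accumulated error is at most $C2^Me^{-cM^2}$, so the approximate orbits stay in $[-R,R]$. Thus, almost surely for all large $n$,
$$\sup_{[0,1]}\big|P^{(n)}-\Phi\circ f_M\circ\dots\circ f_0\big|\le2^{-M}\quad\text{for some }f_0,\dots,f_M\in\mathcal P_M.\tag{14}$$

Let $\mathcal N_M$ consist of the linear combinations of $M$ functions $\Phi\circ f_M\circ\dots\circ f_0$ of this form, with coefficients in $2^{-M}\mathbb Z\cap[0,1]$. These families are deterministic, increase with $M$, and satisfy $\log|\mathcal N_M|=O(M^7)$.

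In case (a), $P^{(n)}$ is within $(M+1)2^{-M}$ of $\mathcal N_M$ on $[0,1]$ for all large $n$, almost surely. An independent reordering of the data does not change the probability of (14). A union bound therefore gives the same approximation for $\hat P^{(n)}$ in case (b), with probability tending to one.

**Part 3: Choice of the distribution.** Take a $C^\infty$ function $\psi$ supported in $(0,1)$ with $\psi(1/2)=1$. Set $\epsilon_k=\exp\{-k(\log k)^{1/4}\}$ and
$$P^*(x)=\Phi(x)+\sum_{k\ge k_0}\epsilon_k\sum_{j=0}^{2^k-1}\omega_{kj}\,\psi(2^kx-j),\qquad\omega_{kj}\in\{-1,1\}.$$
For large $k_0$ and any signs, this is a distribution function with a positive $C^\infty$ density, equal to $\phi$ outside $[0,1]$.

We choose the signs one level at a time. At the points $(j+\frac12)2^{-k}$, all levels above $k$ vanish. Once the lower levels are fixed, a given function is at distance less than $\epsilon_k$ from $P^*$ at all these points for at most one sign vector at level $k$. For large $k_0$, there are more sign vectors, $2^{2^k}$, than members of $\mathcal N_{\lfloor2^{k/8}\rfloor}$. We can therefore arrange that
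$$\sup_{[0,1]}|P^*-f|\ge\epsilon_k\qquad\text{for all }k\ge k_0\text{ and all }f\in\mathcal N_{\lfloor2^{k/8}\rfloor}.$$

Finally, take $k=\lceil8\log_2M_n\rceil$. Then $\log(1/\epsilon_k)=O(\ell_n(\log\ell_n)^{-1/4})=o(\ell_n)$. Whenever the approximation of Part 2 holds, the error is at least
$$\epsilon_k-(M_n+1)2^{-M_n}\ge(\log n)^{-\varepsilon}$$
for large $n$. This proves (a) and (b). ∎
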